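# THE COST OF THE M-STEP: ORACLE COMPLEXITY OF LARGE SCALE WEAKLY CONVEX AND NONSMOOTH FINITE SUMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an average of $n$ nonsmooth, $L$-weakly convex, $G$-Lipschitz functions on a convex body in $\mathbb R^d$ of diameter at most $G/L$, with initial gap $\Delta\le G^2/L$. Majorization-minimization finds a nearly $\epsilon$-stationary point after about $K=L\Delta/\epsilon^2$ convex minimizations, or M-steps. We ask how many calls to individual components are needed once the M-steps are paid for.

Let $\ell=\log(2ndG/\epsilon)$ and let $K$ exceed an absolute constant. If $n\ge2$, $d\gtrsim\ell^2$ and $G/\epsilon\gtrsim nd^{3/4}$, every randomized method needs $\tilde\Omega(n\sqrt d\,K)$ calls. This holds even if one call minimizes an individual surrogate exactly. Subgradient calls attain the bound when $n$ exceeds a fixed power of $d$. For a single function, the subgradient complexity is $\tilde\Theta(\min\{d,G^2/\epsilon^2\}K)$, provided this minimum is $\gtrsim\ell^2$. In both tight regimes, the cost of the M-step cannot be amortized over the iterations, up to logarithms.

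## 1 Introduction

An incremental majorization-minimization (MM) method refreshes one surrogate and then minimizes the sum of all of them. This is how MISO [Mairal, 2015] and its Monte Carlo extension MISSO [Anonymous] treat the problem

$$\min_{\theta\in\Theta}\ \mathcal L(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta).\tag{1}$$

Their guarantees count refreshed surrogates and leave the joint minimization free.

The first objection in the review of MISSO was that this minimization costs as much as a batch step, and that a stochastic method should only minimize the sampled surrogate. Its authors answered for quadratic and exponential family surrogates, whose sums have short descriptions. They left the comparison with proximal methods to future work.

For general surrogates one could still hope for large savings. Consecutive M-steps involve the same components. Moreover, when $K\gg d$, a method has time to explore every direction many times. We show that, in the worst case, neither fact helps.

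- **Theorem 1** is a lower bound of $\tilde\Omega(n\sqrt d\,K)$ individual M-steps, for $n\ge2$ and accuracy $\epsilon\lesssim G/(nd^{3/4})$.
- **Theorem 2** gives the complexity $\tilde\Theta(\min\{d,G^2/\epsilon^2\}K)$ for one weakly convex function.
- **Theorem 3** is an upper bound that matches Theorem 1 when $n\ge d^C$.

The lower bounds are the main contribution. Both need $K\ge C$ and $d\ge C\ell^2$, and the second also needs $G^2/\epsilon^2\ge C\ell^2$. They come from one construction, which forces a method to solve about $K$ convex problems in sequence, all stored in the same coordinates.

## 2 Setting

We first fix the problem class, the stationarity condition and the unit of cost. Throughout, $d\ge2$ and $\epsilon^2\le L\Delta\le G^2$. The letters $c,C$ denote absolute positive constants, and a tilde hides powers of $\ell$.

**H1.** The set $\Theta\subset\mathbb R^d$ is a known convex body of diameter at most $G/L$. On $\Theta$, each $\mathcal L_i$ is $G$-Lipschitz and $\mathcal L_i+\frac L2\|\cdot\|^2$ is convex.

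**H2.** A point $\theta^0\in\Theta$ with $\mathcal L(\theta^0)-\min_\Theta\mathcal L\le\Delta$ is given.

The diameter condition can always be met by increasing $G$. A function that has a convex surrogate with an $L$-smooth gap is $L$-weakly convex. Conversely, H1 provides the convex surrogates

$$\widehat{\mathcal L}_i(\theta;\bar\theta)=\mathcal L_i(\theta)+L\|\theta-\bar\theta\|^2.$$

**Stationarity:** As for MISSO, we use the negative part of the normalized directional derivative,

$$g_-(\theta)=\max\Big\{0,\ -\inf_{\theta'\in\Theta\setminus\{\theta\}}\frac{\mathcal L'(\theta;\theta'-\theta)}{\|\theta'-\theta\|}\Big\}.$$

A point of $\Theta$ is *nearly $\epsilon$-stationary* if it is within $\epsilon/L$ of a point where $g_-\le\epsilon$. A method *solves* (1) if it returns such a point with probability at least $1/2$ on every instance satisfying H1 and H2.

**Subgradient calls:** The method chooses $(i,\theta)$ with $\theta\in\Theta$. It receives $\mathcal L_i(\theta)$ and a subgradient of norm at most $G$, and it must work for every valid choice of subgradients.

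**Individual M-steps:** The method chooses $i$ and a proper lower semicontinuous function $\varphi$ on $\Theta$ such that $\varphi-\frac L2\|\cdot\|^2$ is strictly convex. It receives the unique minimizer of $\mathcal L_i+\varphi$ and the germ of $\mathcal L_i$ at that point.

The second kind of call includes minimizing $\widehat{\mathcal L}_i$ plus any convex model of the other components. Taking for $\varphi$ the indicator of a point shows that it also includes subgradient calls. Computation between calls is free. All answers are noiseless, so the lower bounds also cover Monte Carlo models that allow zero noise.

## 3 Question 1 (individual M-steps)

*Can a method that only minimizes the sampled surrogate avoid the cost of the joint M-step?*

In the worst case it cannot, and the cost recurs at every iteration.

**Theorem 1.** *Suppose that $n\ge2$, $K\ge C$, $d\ge C\ell^2$ and $G/\epsilon\ge Cnd^{3/4}$. Every randomized method that solves (1) needs, in the worst case, at least*

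$$c\,\ell^{-9}\;n\sqrt d\;\frac{L\Delta}{\epsilon^2}$$

*individual M-steps. This holds already for $\mathcal L_i=h+\psi_i$, where $h$ is a common $L$-smooth function and the $\psi_i$ are convex.*

For smooth components, SPIDER [Fang et al., 2018] needs only $\mathcal O(n+\sqrt n\,K)$ gradients. Theorem 1 excludes this variance reduction when each component carries its own convex nonsmooth term, even in polylogarithmic dimension.

In 'Tight complexity bounds for optimizing composite objectives', Woodworth and Srebro [2016] spread the links of a hidden chain over the components of a convex sum, and they allow proximal calls. In 'Complexity of highly parallel non-smooth convex optimization', Bubeck et al. [2019] use a wall function to hide a chain of length about $\sqrt d$. We borrow both ideas. Those constructions, like the nonconvex one of Carmon et al. [2020], spend a new orthogonal direction on every link. Ours has about $K\sqrt d$ links, possibly far more than $d$. It must therefore reuse directions without letting earlier solutions expose later links.

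## 4 Question 2 (a single function)

*With one component, must a cutting plane method pay for the dimension again at every iteration?*

It must, until the dimension is so large that the subgradient method is cheaper.

**Theorem 2.** *Suppose that $n=1$, $K\ge C$ and $\min\{d,G^2/\epsilon^2\}\ge C\ell^2$. Every randomized method that solves (1) needs, in the worst case, at least*

$$c\,\ell^{-10}\,\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}\frac{L\Delta}{\epsilon^2}$$

*subgradient calls. Conversely, $\mathcal O(\min\{d\ell,G^2/\epsilon^2\}K)$ calls suffice.*

The upper bound $LG^2\Delta/\epsilon^4$ is due to Davis and Drusvyatskiy [2019]. Li and Pan [2026] and Liu [2026] prove lower bounds for weakly convex functions when the dimension is unrestricted. The latter shows that this upper bound is then optimal for randomized methods. For the constrained class H1, Theorem 2 locates the transition at $d\approx G^2/\epsilon^2$ and gives the complexity below it.

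For smooth functions, recent preprints [arXiv:2612.39689; arXiv:2612.42959] obtain $\Omega(\epsilon^{-2})$ in fixed dimension, the second through a recursive construction. Our recursion needs dimension $\ell^2$, but it attaches a hard convex problem to each step.

## 5 Question 3 (attainability)

*Is the factor $n\sqrt d$ attained, or is the batch cost $nd$ the true answer?*

It is attained for large $n$, by an MM scheme whose M-step samples both indices and points.

**Algorithm 1.** For $k=0,1,\dots,\lceil18K\rceil$:

1. Compute $\theta^{k+1}\in\Theta$ minimizing $\frac1n\sum_i\widehat{\mathcal L}_i(\cdot;\theta^k)$ to within $\epsilon^2/(200L)$.
2. If $\|\theta^{k+1}-\theta^k\|\le\epsilon/(4L)$, return $\theta^{k+1}$.

**Theorem 3.** *Under H1 and H2, Algorithm 1 with the M-step of Section D solves (1) using at most $C\ell^C(n\sqrt d+d^C)K$ subgradient calls.*

In 'Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity', Dong et al. [2022] improve on the batch cost when each component involves few coordinates. Here every component may involve all of them. Our M-step combines simulated annealing [Kalai and Vempala, 2006], constraint sampling [Clarkson, 1995] and the entropic barrier [Bubeck and Eldan, 2015].

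We compare it with the naive method, which solves each M-step by batch cutting planes.

**Iteration Complexity:** Both methods use $\mathcal O(K)$ M-steps.

**Oracle Complexity:** The naive method uses $\tilde{\mathcal O}(ndK)$ calls. Under the conditions of Theorem 1 and for $n\ge d^C$, the optimal number is $\tilde\Theta(n\sqrt d\,K)$, for either kind of call.

We do not determine the complexity for intermediate $n$, for finite sums at lower accuracy, or for $d\ll\ell^2$. The exponent in $d^C$ is large, so Theorem 3 is a statement about complexity and not a practical recommendation.

# Supplementary Material

## A The construction common to Theorems 1 and 2

The smooth part of the instance is a binary counter. Each increment requires a hidden key, and each key is the solution of a convex problem.

### A.1 The counter

Let $C_1$ be a large constant, let $H$ be the largest integer with $C_1H^82^H\le K$, and put $T=2^H$. Then $1\le H\le3\ell$ and $T\ge cK/\ell^8$.

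Fix an integer $D\ge C\ell$ with $(2H+3)D\le d$. Fix also $a_0\in\{1,\dots,H\}$ and put $m=2^{a_0}$. The variables are $2H+3$ *registers* in the unit ball of $\mathbb R^D$:

- $u_a$ and $w_a$, of level $a$, for $1\le a\le H$;
- $x=w_0$ and $q$, of level $0$;
- $p$, of level $a_0$.

The register $x$ is restricted to a convex body $X$ that lies in the unit ball and contains $0$. The vector $\theta$ lists the registers, **each multiplied by $2^{\mathrm{level}/2}$**. Unused coordinates range over a unit ball. This defines $\Theta$, whose diameter is $\mathcal O(\sqrt T)$.

Take the complete binary tree with leaves $1,\dots,T$ at level $0$ and root at level $H$. The left and right children of $\nu$ are $\nu0$ and $\nu1$. Nodes of level $a_0$ are called *frames*, and $e(j)$ is the frame above leaf $j$. Give the frames fixed unit vectors $\kappa_e$ with pairwise inner products at most $1/2$. This is possible because $D\ge C\ell$.

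The *keys* are vectors $z_0,\dots,z_T$ of norm at most one. For a node $\nu$, let $z_\nu$ be the key of its last leaf.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $\nu$ of level $a$, define a flag $\tau_\nu$ and, if $a\ge1$, a switch $\sigma_\nu$:

$$\tau_\nu=\chi(\langle w_a,z_\nu\rangle),\qquad y_\nu=\langle u_a,z_{\nu0}\rangle,\qquad\sigma_\nu=\chi(y_\nu-\tfrac14).$$

Put $o_\nu=u_{a+1}$ if $\nu$ is a left child, and $o_\nu=w_{a+1}$ if it is a right child. The reward $R_\nu$ is $2^a$ times the sum of the applicable terms below:

1. $\tau_\nu(1+\langle o_\nu,z_\nu\rangle)$, if $\nu$ is not the root;
2. $\chi(y_\nu)(1+y_\nu)$, if $\nu$ is not a leaf;
3. $1+\langle q,z_{j-1}\rangle$, if $\nu$ is the leaf $j$;
4. $1+\langle p,\kappa_\nu\rangle$, if $\nu$ is a frame.

At most three terms apply, so $0\le R_\nu\le6\cdot2^a$. Let $B_a=6(a+1)2^a$. Set $V_\nu=R_\nu$ at the leaves, and

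$$V_\nu=R_\nu+(1-\sigma_\nu)V_{\nu0}+\sigma_\nu(V_{\nu1}+B_{a-1}),\qquad h=-V_{\rm root}.\tag{2}$$

By induction, $0\le V_\nu\le B_a$.

**Lemma 1.** *On $\Theta$, $\|\nabla h\|\le CH^2\sqrt T$ and $\|\nabla^2h\|\le L_0:=CH^4$.*

*Proof.* Unrolling (2) gives $-h=\sum_\nu\omega_\nu\tilde R_\nu$. Here $\tilde R_\nu=R_\nu+\sigma_\nu B_{a-1}$, with no second term at the leaves. The weight $\omega_\nu$ is the product of the factors $\sigma$ or $1-\sigma$ that lead from the root to $\nu$.

Fix a level $a$ and differentiate with respect to the unscaled registers. Each $\tilde R_\nu$ and its first two derivatives are $\mathcal O(H2^a)$. The two factors at any node sum to one and have bounded derivatives. Summing from the bottom up therefore gives

$$\sum_{\nu\text{ of level }a}\|\nabla^b\omega_\nu\|\le CH^b,\qquad b=0,1,2.$$

So level $a$ contributes a gradient $\mathcal O(H^22^a)$ and a Hessian $\mathcal O(H^32^a)$. It involves only registers of level at least $a$. In the variable $\theta$, these bounds become $\mathcal O(H^22^{a/2})$ and $\mathcal O(H^3)$. Sum over $a$. ∎

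Let $h^{(j)}$ be the function $h$ with $z_j,\dots,z_T$ replaced by zero.

**Lemma 2.** *If every register of $\theta$ has inner product less than $1/4$ with each of $z_j,\dots,z_T$, then $h=h^{(j)}$ near $\theta$.*

*Proof.* Every $\tau_\nu$, $\sigma_\nu$ or $\chi(y_\nu)$ that involves one of these keys vanishes near $\theta$, in both functions. This handles the switches and terms 1 and 2.

A key $z_{j'}$ with $j'\ge j$ can also appear in term 3 of leaf $j'+1$. The weight of that leaf contains the factor $\sigma_\mu$, where $\mu$ is the lowest common ancestor of $j'$ and $j'+1$. Since $z_{\mu0}=z_{j'}$, this factor vanishes. ∎

### A.2 Attaching the convex problems

From now on the keys are unit vectors. Sections B and C supply convex functions $\psi_i(p,q,x)\ge0$ and points $x_j\in X$ with the following properties.

**(P0)** Each $\psi_i$ vanishes at $0$ and is $G/(200\epsilon)$-Lipschitz in $\theta$.

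**(P1)** $\psi_i(\kappa_{e(j)},z_{j-1},x_j)=0$ for all $i$ and $j$.

**(P2)** If $\langle x,z_j\rangle<1/2$, then

$$E_j:=m(1-\langle p,\kappa_{e(j)}\rangle)+(1-\langle q,z_{j-1}\rangle)+\frac1n\sum_i\psi_i(p,q,x)\ \ge\ \frac1{20}.$$

Together, (P1) and (P2) imply $\langle x_j,z_j\rangle\ge1/2$. Put $\mathcal L_i=h+\psi_i$.

**Lemma 3.** *Under (P1) and (P2), $g_-(\theta)\le1/100$ implies $\langle x,z_T\rangle\ge1/2$.*

*Proof.* Moving a register $v$ of level $a$ along $z-v$, for a key $z$, is feasible and has speed at most $2^{1+a/2}$ in $\theta$. If this move lowers $\mathcal L$ at rate at least $2^{a-2}$, then $g_-\ge1/8$. So no such move exists.

*Step 1: one leaf has weight one.* Let $\nu$ be an internal node of level $a$ with $\omega_\nu=1$. The other nodes of that level have weight zero, so $\mathcal L$ depends on $u_a$ only through $y_\nu$. Since $V_{\nu1}+B_{a-1}\ge V_{\nu0}$,

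$$-\frac{\partial\mathcal L}{\partial y_\nu}\ \ge\ 2^a\chi(y_\nu)+2^{a-1}(1-\sigma_\nu)\tau_{\nu0}.\tag{3}$$

Moving $u_a$ toward $z_{\nu0}$ increases $y_\nu$ at rate $1-y_\nu$. Hence (3) excludes $1/2<y_\nu<3/4$, and $\sigma_\nu\in\{0,1\}$. Starting at the root, we obtain a path of nodes of weight one, ending at a leaf $j$.

*Step 2: its flag is raised.* Suppose $\langle x,z_j\rangle<1/2$, and move $(p,q,x)$ toward $(\kappa_{e(j)},z_{j-1},x_j)$. The register $x$ enters $h$ only through $\tau_j$, which does not decrease. By convexity and (P1), each $\psi_i$ has directional derivative at most $-\psi_i$. Adding terms 3 and 4, we see that $\mathcal L$ decreases at rate at least $E_j$.

The squared speed is at most $m\|p-\kappa_{e(j)}\|^2+8\le2E_j+8$. By (P2),

$$g_-\ge E_j/\sqrt{2E_j+8}\ge1/60,$$

a contradiction. Thus $\langle x,z_j\rangle\ge1/2$ and $\tau_j=1$.

*Step 3: the flag propagates upward.* Let $\nu$ be a node of the path with $\tau_\nu=1$, and let its parent $\mu$ have level $a$. If $\nu$ were a left child, then $y_\mu\le1/2$, and (3) would give a rate of at least $2^{a-2}$. So $\nu$ is a right child and $z_\mu=z_\nu$.

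The register $w_a$ enters $\mathcal L$ only through $\langle w_a,z_\mu\rangle$, in term 1 of $\nu$ and in $\tau_\mu$. The derivative of $-\mathcal L$ in this inner product is at least $2^{a-1}$. This excludes $\langle w_a,z_\mu\rangle<1/2$, so $\tau_\mu=1$.

By induction the path always turns right, and $j=T$. ∎

### A.3 Scaling

Put $\beta=100\epsilon L_0/L$. Replace $\Theta$ by $\beta\Theta$ and $\mathcal L_i$ by $100\epsilon\beta\,\mathcal L_i(\cdot/\beta)$, and take $\theta^0=0$. The smooth part becomes $L$-smooth.

We have $C_1H^8T\le K\le G^2/\epsilon^2$. For large $C_1$, Lemma 1 and (P0) then give:

- an initial gap of at most $100\epsilon\beta B_H\le\Delta$;
- a diameter of at most $C\beta\sqrt T\le G/L$;
- Lipschitz constants of at most $C\epsilon H^2\sqrt T+G/2\le G$.

Thus H1 and H2 hold. In the original scale, the accuracy $\epsilon$ becomes $1/100$, and the radius $\epsilon/L$ becomes $1/(100L_0)\le1/100$. By Lemma 3, **every successful output satisfies $\langle x,z_T\rangle>1/4$**. Sections B and C work in the original scale.

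## B Proof of Theorem 1

### B.1 The convex problems

Let $X$ be the unit ball and $D=\lfloor d/(2H+3)\rfloor$. For a large constant $C_2$, set

$$\gamma=\sqrt{C_2\ell/D},\qquad k=\lfloor1/(20\gamma)\rfloor,\qquad s=(2k)^{-1/2},\qquad\delta=\gamma/s.$$

The assumption $d\ge C\ell^2$ makes $k$ as large a constant as we wish, and $k\ge c\sqrt d/\ell$. Let $m$ be the smaller of $T$ and the least power of two that is at least $2/\delta$. Then

$$2km\le8k/\delta\le2\gamma^{-3/2}\le2D^{3/4}\le D/2.$$

Independently for each frame $e$, draw a uniformly random orthonormal family

$$\mathcal V_e=\{v_{j,r}:e(j)=e,\ 1\le r\le2k\}.$$

Draw also independent uniform *owners* $\iota_{j,r}\in\{1,\dots,n\}$. Fix any unit vector $z_0$, and put

$$x_j=s\sum_{r=1}^{2k}v_{j,r},\qquad z_j=k^{-1/2}\sum_{r=k+1}^{2k}v_{j,r}.$$

Define the convex function

$$W_e(x)=\max\Big\{\langle\alpha,x\rangle+\delta\sqrt{1-\|\alpha\|^2}\ :\ \|\alpha\|\le1,\ \ |\langle\alpha,v\rangle|\le\gamma\ \ \forall v\in\mathcal V_e\Big\}.\tag{4}$$

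It satisfies $W_e\ge\delta$. By strict concavity, the maximizer is unique and depends continuously on $x$.

Write $\xi_{j,0}=s(2\langle q,z_{j-1}\rangle-1)$, and $\xi_{j,r}=\langle x,v_{j,r}\rangle$ for $r\ge1$. Set

$$\mathrm{wall}_e=\frac{W_e(x)}\delta-2,\qquad\mathrm{link}_{j,r}=\frac{\xi_{j,r-1}-\xi_{j,r}}{4\gamma\delta}-2,\qquad\mathrm{pen}_e=m(1-\langle p,\kappa_e\rangle),$$

$$\psi_i=n\max\Big\{0,\ \ \max_e(\mathrm{wall}_e-\mathrm{pen}_e),\ \ \max_{(j,r):\,\iota_{j,r}=i}(\mathrm{link}_{j,r}-\mathrm{pen}_{e(j)})\Big\}.$$

These functions are convex and nonnegative.

**Property (P0).** At $0$, all walls and links are negative. The Lipschitz constant in $\theta$ is $\mathcal O(n/(\gamma\delta)+n\sqrt m)=\mathcal O(nd^{3/4})$. This is at most $G/(200\epsilon)$ by assumption.

**Property (P2).** Suppose $E_j<1/20$. Then $\xi_{j,0}\ge0.9s$, and

$$\mathrm{link}_{j,r}\le\mathrm{pen}_{e(j)}+\psi_{\iota_{j,r}}/n<1.$$

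So each difference $\xi_{j,r-1}-\xi_{j,r}$ is at most $12\gamma\delta$. Summing,

$$\xi_{j,r}\ge0.9s-24k\gamma\delta=s(0.9-48k^2\gamma^2)\ge0.78s.$$

Hence $\langle x,z_j\rangle\ge0.78/\sqrt2>1/2$.

**Property (P1).** If $v$ is uniform on the unit sphere of a subspace of dimension at least $D/2$, and $y$ is a fixed unit vector, then

$$\mathbb P(|\langle v,y\rangle|\ge\gamma)\le2e^{-\gamma^2D/4}=2e^{-C_2\ell/4}.\tag{5}$$

Every union bound in this section has $e^{\mathcal O(\ell)}$ terms, with a constant that does not depend on $C_2$. So with probability at least $0.99$:

- distinct keys have inner product at most $1/2$;
- $|\langle v,x_j\rangle|\le\gamma$ for every $j$ and every $v$ in a frame other than $e(j)$.

On this event, evaluate at $(\kappa_{e(j)},z_{j-1},x_j)$. There, $\xi_{j',0}\le0$ for all $j'\ne j$.

In the frame $e(j)$ we have $W_{e(j)}(x_j)\le2ks\gamma+\delta=2\delta$, so the wall is nonpositive. All $\xi_{j,r}$ equal $s$. For the other leaves $j'$ of this frame, $\xi_{j',r}=0$ when $r\ge1$. So all links of the frame are negative.

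Other frames exist only if $m\ge2/\delta$, and then their penalties are at least $m/2\ge1/\delta$. Their walls are at most $(1+\delta)/\delta-2$, and their links are at most $1/(2\delta)$. This proves (P1).

### B.2 The links are found one at a time

Fix the random seed of the method. We run it against a simulator that moves through the $kT$ *stages* $(j,r)$, with $1\le j\le T$ and $1\le r\le k$, in lexicographic order.

At stage $(j,r)$, the *revealed* vectors and owners are those whose index precedes $(j,r)$. In particular, leaving stage $(j,k)$ reveals the rest of problem $j$. The *truncated* component $\mathcal L_i^\circ$ uses $h^{(j)}$, the revealed links, and the functions $W_e^\circ$ obtained by keeping only the revealed constraints in (4). It depends only on revealed data, and it is $L_0$-weakly convex.

On a call $(i,\varphi)$, the simulator tests whether $i$ owns the current stage. If so, it advances and tests again. At the first failed test, it answers the call using $\mathcal L_i^\circ$. Given the simulated history, the unrevealed vectors of each frame remain a uniform orthonormal family in the complement of its revealed vectors.

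*The simulated answers are correct.* Let $\theta$ be the point returned at stage $(j,r)$. Let $\alpha_e$ be the maximizer defining $W_e^\circ(x)$. Let $x_e^\perp$ be the component of $x$ orthogonal to the revealed vectors of frame $e$. Taking $\alpha$ parallel to $x_e^\perp$ shows that $\|x_e^\perp\|\le W_e^\circ(x)$.

Each of $z_j,\dots,z_T$ is a unit combination of unrevealed vectors, so (5) applies to it too. With probability at least $0.99$, the following hold at each of the first $nkT$ answers and at the output, as long as the last stage has not been left:

- **(a)** every register has inner product less than $1/4$ with $z_j,\dots,z_T$;
- **(b)** for every frame $e$ and every unrevealed $v\in\mathcal V_e$, we have $|\langle v,\alpha_e\rangle|<\gamma$ and $|\langle v,x\rangle|\le\gamma W_e^\circ(x)$.

By (a) and Lemma 2, $h=h^{(j)}$ near $\theta$. By (b) and continuity of the maximizer, $W_e=W_e^\circ$ near $x$.

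A link after $(j,r)$ involves either two unrevealed vectors, or one unrevealed vector and a term $\xi_{j',0}$ that is negative by (a). In both cases, if $e$ is its frame, (b) gives

$$\mathrm{link}\le\frac{W_e(x)}{2\delta}-2<\mathrm{wall}_e.$$

Such a link does not affect $\psi_i$ near $\theta$. The link $(j,r)$ itself does not belong to component $i$, because the last test failed.

Therefore $\mathcal L_i=\mathcal L_i^\circ$ near $\theta$. The point $\theta$ is then a local minimizer of the strictly convex function $\mathcal L_i+\varphi$, hence its minimizer. So the simulated and the true answers coincide.

*The simulator is slow.* For this count, let the method continue to make calls indefinitely. At the start of a stage, its owner is uniform. The sequence of indices that will be tested while the tests keep failing is already determined. So, with conditional probability at least $1/2$, the stage contains at least $\lfloor n/2\rfloor\ge n/3$ failed tests.

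By the Azuma–Hoeffding inequality, at least $kT/4$ stages do so, except with probability $e^{-kT/8}\le0.01$. Each call accounts for at most one failed test. A method that makes fewer than $nkT/12$ calls therefore does not leave the last stage.

By (a), its output has $\langle x,z_T\rangle<1/4$, so it fails by Section A.3. This happens with probability at least $0.97$ over the instance and the seed. Hence some fixed instance defeats the method. Finally, $nkT/12\ge c\,n\sqrt d\,K/\ell^9$. ∎

## C Proof of Theorem 2

Let $D$ be the integer part of $\min\{d/(2H+3),\,G^2/(400\epsilon)^2\}$. Take $a_0=H$ and $X=[-D^{-1/2},D^{-1/2}]^D$. The keys are independent uniform vertices of $X$, and $x_j=z_j$. Writing $x[r]$ for the $r$-th coordinate, put

$$\psi=\max\Big\{0,\ \max_{1\le j\le T,\ 1\le r\le D}\big(4\langle q,z_{j-1}\rangle-3-D\,z_j[r]\,x[r]\big)\Big\}.$$

This function vanishes at $0$ and is $(\sqrt D+4)$-Lipschitz, which gives (P0).

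Since $|Dz_j[r]x[r]|\le1$, the pieces of index $j$ are nonpositive when $\langle q,z_{j-1}\rangle\le1/2$. They vanish at $(q,x)=(z_{j-1},z_j)$. So (P1) holds whenever distinct keys have inner product at most $1/2$, which has probability at least $0.99$.

Averaging the pieces over $r$ gives $\langle x,z_j\rangle\ge4\langle q,z_{j-1}\rangle-3-\psi$. This proves (P2).

The oracle returns $\nabla h$ plus the gradient of the lexicographically first maximal piece. Fix the seed of the method, and divide its calls into $T$ blocks of length $b=\lfloor D/(64\log(2D))\rfloor$.

During block $j$, simulate the answers using $h^{(j)}$ and only the pieces of index at most $j$. The history before the block is determined by $z_0,\dots,z_{j-1}$. Each answer in the block depends additionally on one of $2D$ messages: the first $r$ that minimizes $z_j[r]x[r]$, and the sign of $z_j[r]$.

Given $z_0,\dots,z_{j-1}$, the queries in the block and any output therefore lie in a fixed set of at most $(b+1)(2D)^b\le De^{D/64}$ points. By Hoeffding's inequality, a fixed register has inner product at least $1/4$ with a given later key with probability at most $e^{-D/32}$. So the hypothesis of Lemma 2 holds at all these points, in all blocks, except with probability

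$$T^2(2H+3)De^{-D/64}\le0.01.$$

On this event the omitted pieces are negative, the simulation is exact, and the output has $\langle x,z_T\rangle<1/4$. Thus $bT$ calls do not suffice, and $bT\ge c\min\{d,G^2/\epsilon^2\}K/\ell^{10}$.

For the upper bounds, the center of gravity method solves an M-step of Algorithm 1 with $\mathcal O(d\ell)$ calls [Nemirovski and Yudin, 1983]. Section D.1 shows that $\mathcal O(K)$ M-steps suffice.

Alternatively, $\mathcal O(LG^2\Delta/\epsilon^4)$ projected subgradient steps find a point where the Moreau envelope with parameter $1/(2L)$ has expected squared gradient norm at most $\epsilon^2/2$ [Davis and Drusvyatskiy, 2019]. With probability at least $1/2$ that norm is at most $\epsilon$, and the point is then nearly $\epsilon$-stationary. ∎

## D Proof of Theorem 3

The auxiliary notation of this section is independent of Sections A to C.

**Proposition 1.** *Let $f_1,\dots,f_n$ be convex and $G'$-Lipschitz on a known convex body of diameter at most $R$, and let $0<\alpha<1/2$. With probability at least $1-\alpha$, their average $F$ can be minimized to within $\alpha G'R$ using $C(n\sqrt d+d^C)\log^C(nd/\alpha)$ subgradient calls.*

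### D.1 The outer loop

Let $\theta^+$ be the exact solution of the M-step at $\theta^k$. Optimality gives $g_-(\theta^+)\le2L\|\theta^+-\theta^k\|$. The averaged surrogate is $L$-strongly convex, so $\|\theta^{k+1}-\theta^+\|\le\epsilon/(10L)$.

If Algorithm 1 stops, then $g_-(\theta^+)\le0.7\epsilon$, and its output is nearly $\epsilon$-stationary. Otherwise

$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac{\epsilon^2}{16L}+\frac{\epsilon^2}{200L}\le\mathcal L(\theta^k)-\frac{\epsilon^2}{18L}.$$

So it stops within $18K+1$ steps. Theorem 3 follows from Proposition 1 with $G'=3G$, $R=G/L$ and $\alpha=\epsilon^2/(600G^2)$, and a union bound.

It remains to prove the proposition. By John's theorem, rescaling, and replacing $\alpha$ with $\alpha/d$, we may assume that $B(0,1/d)\subseteq\Theta\subseteq B(0,1)$, that the $f_i$ are $1$-Lipschitz, and that the target error is $\alpha$. Success probability $1/2$ suffices, since we can repeat and keep the best output.

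Redefine $\ell=\max\{C,\log(nd/\alpha)\}$ for a large $C$. Write *poly* for $(d\ell)^{\mathcal O(1)}$. Call a probability *negligible* if it is $e^{-\Omega(\ell^2)}$. This property survives a union bound over $n\cdot$poly events.

### D.2 Known results

Let $Z$ be a standard Gaussian vector. Let $\|\cdot\|_{\mathcal C-x}$ be the gauge of a convex body $\mathcal C$ about an interior point $x$.

**(F1)** An isotropic log-concave vector $Y$ has Poincaré constant at most $C\log d$ [Klartag, 2023]. Hence a $1$-Lipschitz function of $Y$ exceeds its mean by $t$ with probability at most $Ce^{-ct/\sqrt{\log d}}$, and $\|\mathbb E\langle Y,v\rangle YY^\top\|_F^2\le C\log d$ for unit $v$. For every gauge, $\mathbb E\|Y\|$ and $\mathbb E\|Z\|$ are within a factor $C\log d$ of each other [Bizeul and Klartag, 2025, Theorem 1.5; one direction is due to Eldan and Lehec].

**(F2)** The function $y\mapsto\log\int_{\mathcal C}e^{\langle y,z\rangle}dz$ is self-concordant. Its conjugate $\phi$ is the entropic barrier. The matrix $\Sigma(x)=\nabla^2\phi(x)^{-1}$ is the covariance of the exponential tilt of the uniform law on $\mathcal C$ that has mean $x$ [Bubeck and Eldan, 2015]. The function $e^{-\phi/d}$ is concave on $\mathcal C$ [Chewi, 2021].

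**(F3)** For an integrable log-concave function $f$ on $\mathbb R^N$, the map $t\mapsto t^N\int f^t$ is log-concave [Lovász and Vempala, 2006].

**(F4)** Take a log-concave target with covariance between $I/2$ and $2I$, and an initial law at $\chi^2$-divergence at most $1$ from it. A lazy Metropolis ball walk of suitable radius at most $1$ reaches total variation error $\eta$ in $(d/\eta)^{\mathcal O(1)}$ steps [Lovász and Vempala, 2007, Theorem 2.2, after truncating the initial density ratio].

**(F5)** Let $\mathcal C\subseteq B(0,1)$ contain a known ball of radius $r$. One can sample from the density proportional to $e^{\langle y,\cdot\rangle}$ on $\mathcal C$ with total variation error $\eta$, and integrate this function with relative error and failure probability $\eta$. The number of membership tests is polynomial in $d$, $1/\eta$ and $\log((2+\|y\|)/r)$ [Lovász and Vempala, 2006].

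We also use that the expected gauge of a centered Gaussian increases with its covariance.

### D.3 Two geometric lemmas

The first lemma says that a multiple of the barrier keeps a Gibbs measure deep inside the body.

**Lemma 4.** *Let $U$ be convex and Lipschitz on $\mathcal C$, and let $\Lambda\ge C\ell^3$. If $\pi\propto e^{-\Lambda\phi-U}$ has mean $\mu$ and covariance $S$, then*

$$\mathbb E\|S^{1/2}Z\|_{\mathcal C-\mu}\le C\ell/\sqrt\Lambda.$$

*Proof.* Let $X,X'$ be independent with law $\pi$. By affine invariance, assume $\mathbb E\Sigma(X)=I$. Let $\partial_a$ differentiate along the $a$-th column of $\Sigma(x)^{1/2}$. The Brascamp–Lieb inequality gives

$$\operatorname{Var}f(X)\le\Lambda^{-1}\,\mathbb E\sum_a(\partial_af)^2.\tag{6}$$

In particular, $S\preceq I/\Lambda$.

We have $\partial_a\Sigma=\Sigma^{1/2}\,\mathbb E[Y_aYY^\top]\,\Sigma^{1/2}$, where $Y$ is the standardized tilt. So (F1) gives $\sum_a(\partial_a\Sigma)^2\preceq C\ell\|\Sigma\|^2I$.

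We now use the moment argument of Huang and Tropp [2021]. Take an odd integer $p\in[\ell,\ell+2]$, and put

$$M=\Sigma(X)-\Sigma(X'),\qquad\varrho=(\mathbb E\operatorname{tr}M^{2p})^{1/(2p)}.$$

By symmetry, $\mathbb EM^p=0$. Computing in an eigenbasis of $M$ gives $\|\partial(M^p)\|_F^2\le2p^2\operatorname{tr}(M^{2p-2}(\partial M)^2)$. Jensen's inequality gives $\mathbb E\|\Sigma(X)-I\|^{2p}\le\varrho^{2p}$. Apply (6) on the product space to each entry of $M^p$, and then Hölder's inequality:

$$\varrho^{2p}\le\frac{Cp^2\ell}\Lambda\,\mathbb E\big[\|\Sigma(X)\|^2\operatorname{tr}M^{2p-2}\big]\le\frac{Cp^2\ell}\Lambda\,d^{1/p}\varrho^{2p-2}(1+\varrho)^2.$$

Thus $\varrho\le0.1$, and $\Sigma(X)\succeq I/2$ with probability at least $0.8$.

The tilt with mean $x$ is supported in $\mathcal C$, so (F1) gives $\mathbb E\|\Sigma(x)^{1/2}Z\|_{\mathcal C-x}\le C\ell$. Therefore the set $\{x:\mathbb E\|Z\|_{\mathcal C-x}\le2C\ell\}$ has $\pi$-mass at least $0.8$.

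This set is convex, because

$$\|z\|_{\mathcal C-x}=\sup_{v\ne0}\frac{\langle v,z\rangle_+}{\max_{y\in\mathcal C}\langle v,y-x\rangle}$$

is convex in $x$. By Grünbaum's inequality, a convex set of mass greater than $1-1/e$ contains $\mu$. Since $S\preceq I/\Lambda$, the lemma follows. ∎

Call $(\hat\mu,A)$, with $A$ positive definite, a *rounding* of a law with mean $\mu$ and covariance $S$ if $\|S^{-1/2}(\hat\mu-\mu)\|\le1$ and $S/2\preceq A^2\preceq2S$. Its *test law* $Q$ is the law of $\hat\mu+\ell^3AZ$. Fix $\Lambda=\lceil\ell^9\rceil$.

**Lemma 5.** *Let $Q$ be the test law of a rounding of the measure $\pi$ in Lemma 4.*

1. *We have $Q(\mathcal C)\ge0.99$.*
2. *If a convex body $\mathcal C'$ has $Q(\mathcal C')\ge0.9$, then $X+A\,B(0,1)\subseteq\mathcal C'$ for $X\sim\pi$, except with negligible probability.*

*Proof.* For every gauge and unit vector $v$, conditioning on $\langle Z,v\rangle$ gives $\|S^{1/2}v\|\le\sqrt{2\pi}\,\mathbb E\|S^{1/2}Z\|$. By Lemma 4,

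$$\mathbb E\|\hat\mu-\mu+\ell^3AZ\|_{\mathcal C-\mu}\le C\ell^4/\sqrt\Lambda\le0.01.$$

Markov's inequality proves part 1.

For part 2, the body $\mathcal C'$ contains $\hat\mu+\ell^3A\,B(0,1)$. Otherwise it would lie in a halfspace of $Q$-mass less than $0.85$. So $z\mapsto\|\ell^3Az\|_{\mathcal C'-\hat\mu}$ is $1$-Lipschitz. Its Gaussian median is at most $1$, and hence its mean is at most $2$.

By (F1), $\mathbb E\|X-\hat\mu\|_{\mathcal C'-\hat\mu}\le C/\ell^2$. This gauge is $\sqrt2/\ell^3$-Lipschitz in the isotropic coordinates of $X$. By (F1) again, it exceeds $1/2$ with negligible probability. Adding a point of $A\,B(0,1)$ increases it by at most $\ell^{-3}$. ∎

### D.4 Proof of Proposition 1

Fix a minimizer $x^*$. A *phase* starts from an interior point $x_0$, subgradients $\xi_i\in\partial f_i(x_0)$ with average $\xi$, and a number $\Gamma\ge\alpha$ such that

$$\langle\xi,x_0-x^*\rangle\le\Gamma.\tag{7}$$

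This implies $F(x_0)-F(x^*)\le\Gamma$. Initially $x_0=0$ and $\Gamma=1$. We show that a phase achieves (7) with $\Gamma/2$, except with probability $1/(10\ell)$. At most $2\ell$ phases are then needed.

**Step 1: a sampled body.** Put $r_i(x)=f_i(x)-f_i(x_0)-\langle\xi_i,x-x_0\rangle\ge0$. By (7), the $r_i(x^*)$ average at most $\Gamma$. Draw $s$ independent uniform indices, where $s=$ poly is chosen in Step 5. Set

$$\tau=100s\ell\Gamma,\qquad\mathcal C_i=\{x\in\Theta:r_i(x)\le\tau\},\qquad\mathcal C=\bigcap_{i\text{ drawn}}\mathcal C_i.$$

By Markov's inequality, $x^*\in\mathcal C$ except with probability $1/(100\ell)$. The body $\mathcal C$ contains $x_0+\frac\alpha4(\Theta-x_0)$, and so a known ball of radius $\alpha/(4d)$. A membership test costs $s$ calls. Let $\phi$ be the entropic barrier of $\mathcal C$.

**Step 2: an annealing path.** Let $N=(\Lambda+1)d$, $t_1=200N\ell/\Gamma$ and $\pi_{b,t}\propto e^{-b\phi-tF}$. We first show that one sample $X\sim\pi_{\Lambda,t_1}$ completes the phase.

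Concavity of $e^{-\phi/d}$ and the change of variables $x\mapsto x+\eta(x^*-x)$ give

$$1\ge(1-\eta)^N\,\mathbb E\exp\big(t_1[F(X)-F(X+\eta(x^*-X))]\big).$$

Apply Jensen's inequality and let $\eta\downarrow0$ to get $\mathbb E\langle\nabla F(X),X-x^*\rangle\le N/t_1$. The integrand is nonnegative. So $X$ satisfies (7) with $\Gamma/2$, except with probability $1/(100\ell)$.

To reach this law, start from $(b,t)=(e^{-\ell^2},0)$. Increase $b$ to $\Lambda$ by factors of at most $1+c/\sqrt N$. Then set $t=c$, and increase $t$ to $t_1$ by such factors. There are $k_*=\mathcal O(\sqrt N\ell^2)$ stages.

Each law has small constant $\chi^2$-divergence from the next. For the jump to $t=c$, this follows from the bounded range of $F$. For the other stages, let $\mathcal Z$ be the normalizing constant as a function of the moving parameter. Then (F3) gives

$$1+\chi^2=\frac{\mathcal Z(t(1-a))\,\mathcal Z(t(1+a))}{\mathcal Z(t)^2}\le(1-a^2)^{-N},\qquad a\le c/\sqrt N.$$

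When $b$ moves, we apply (F3) in dimension $d$. When $t$ moves, we apply it on the convex set $\{(x,y):\|y\|\le e^{-\phi(x)/d}\}\subset\mathbb R^N$.

The first law is negligibly far from uniform in total variation. Indeed, concavity of $e^{-\phi/d}$ gives $\phi-\min\phi\le-d\log(1-g)$, where $g$ is the gauge about the minimizer of $\phi$. The uniform mean of this bound is at most $d^2$.

Finally, contract $\mathcal C$ toward the mode of $\pi_{b,t}$ by the factor $1/(N+t_1)$. On the resulting set, the density is at least a constant fraction of its maximum. Hence all densities on the path are at most $e^{\mathcal O(d\ell)}$. The same is true of their one-dimensional marginals, so all covariances are at least $e^{-\mathcal O(d\ell)}I$.

**Step 3: following the path.** Draw poly independent, nearly uniform particles using (F5). At each stage, spend and discard poly particles to estimate the current mean and covariance.

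Standardized log-concave marginals have bounded fourth moments. Chebyshev's inequality therefore controls the estimation error. The $\chi^2$ bound and the Cauchy–Schwarz inequality control the change of moments between stages. So the estimates give a rounding $(\hat\mu,A)$ of the next law, except with probability $c/(\ell k_*)$. We round its entries to multiples of $e^{-d\ell^2}$, which the covariance bound permits. All roundings then belong to a fixed set of size $\exp(\mathcal O(d^3\ell^2))$.

Move the remaining particles to the next law by (F4), in the coordinates $A^{-1}x$. Choose the accuracies so that the total variation errors sum to $c/\ell$. The phase then needs $E=$ poly evaluations of log-densities, where **$E$ does not depend on $s$**.

Put $\eta=c/(\ell E)$. It suffices that each evaluation have error $\mathcal O(\eta)$ except with probability $\mathcal O(\eta)$. Coupling the Metropolis decisions then reproduces the exact run, except with probability $\mathcal O(c/\ell)$.

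We may thus analyze each stage as an exact walk started from the previous law. Its $\chi^2$-divergence from the target stays below $1$. So events about a state or a proposal that are negligible under stationarity remain negligible.

**Step 4: evaluating $\phi$.** Proposals outside $\mathcal C$ are rejected. By the density bound, the points of $\mathcal C$ within $r=e^{-d\ell^2}$ of its boundary have negligible probability. For any other $x\in\mathcal C$, we have $\phi(x)=-\min\Psi$, where

$$\Psi(y)=\log\int_{\mathcal C}e^{\langle y,z-x\rangle}dz\ \ge\ \frac{r\|y\|}2+\log\operatorname{vol}B(0,r/4).$$

Thus $\Psi(0)-\min\Psi\le$ poly, and $\log(2+\|y\|)\le$ poly on $\{\Psi\le\Psi(0)\}$.

The gradient and Hessian of $\Psi$ are a mean and a covariance. By (F5), we can estimate them to accuracy $c\eta$ in the local Hessian norm. Start at $y=0$. While the estimated Newton decrement exceeds $\sqrt\eta$, take a step of estimated local length $\sqrt\eta/10$ in the estimated Newton direction.

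By self-concordance, each step lowers $\Psi$ by at least $c\eta$, and at termination $\Psi-\min\Psi=\mathcal O(\eta)$. One integration by (F5) then gives $\phi(x)$. The cost is $s\cdot$poly calls.

**Step 5: evaluating $F$.** At each stage with $t>0$, draw $\lceil\ell^2\rceil$ points from the test law $Q$. Test each of them for membership in every $\mathcal C_i$. *Mark* $i$ if at least one twentieth of the points fall outside $\mathcal C_i$. Except with negligible probability, marked indices have $Q(\mathcal C_i)<0.99$, and unmarked ones have $Q(\mathcal C_i)\ge0.9$.

Choose $s=\lceil Ed^3\ell^3\rceil$. Fix a rounding for which more than $n/E$ indices have $Q(\mathcal C_i)<0.99$. The sample of Step 1 misses all these indices with probability at most $e^{-s/E}$. A union bound covers all possible roundings, with negligible failure probability.

For the actual rounding, Lemma 5(1) gives $Q(\mathcal C)\ge0.99$, so the sample does miss all such indices. Hence at most $n/E$ indices are marked. We abort if this fails.

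By Lemma 5(2), all states and proposals of the stage lie in every unmarked $\mathcal C_i$, except with negligible probability. Now use

$$F(x)=F(x_0)+\langle\xi,x-x_0\rangle+\frac1n\sum_ir_i(x).$$

Evaluate the marked terms exactly. The unmarked terms lie in $[0,\tau]$. By Hoeffding's inequality, $\lceil(\ell t_1\tau/\eta)^2\rceil$ fresh uniform indices estimate their contribution to within $\eta/t_1$, except with negligible probability. This number is poly, because $t_1\tau=\mathcal O(Ns\ell^2)$.

**Step 6: the count.** A phase uses $n$ calls for the initial subgradients and $\mathcal O(nk_*\ell^2)$ calls for marking. It uses at most $E\cdot n/E=n$ calls for the marked terms, and poly other calls. Since $k_*=\sqrt d\,\ell^{\mathcal O(1)}$, Proposition 1 follows, and with it Theorem 3. ∎
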